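# The Exact Price of Order Privacy in Sequential Data

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sequential differential privacy (SDP) hides both the item at any position of a sequence and the order of any two items. We determine what fraction of a sequence can be released correctly under this guarantee. Consider sequences of length $L$ over $m$ items, with repetitions allowed, where $m^{1+1/J}\ll L\ll m^{1+1/(J-1)}$ for an integer $J\ge1$. Uniformly over all privacy budgets $\epsilon$, the optimal fraction is asymptotic to the positive root $r$ of
$$\sum_{j=1}^{J} r^j\,(Le^{-\epsilon})^{j-1}+m\,r\,e^{-\epsilon J/(J+1)}=1 .$$
At a fixed budget, protecting order therefore costs exactly the share $1/(J+1)$ of the budget, and the trade-off has infinitely many phase transitions, at $L=m^2,m^{3/2},m^{4/3},\dots$ A mechanism based on packings of short cycles attains the optimum on every input. The matching impossibility bound holds even if the multiset of items is public. At constant accuracy, a linear-time mechanism attains the optimum with an arbitrarily small inverse-polynomial $\delta$.

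## I. Introduction

Purchase histories, visited places and texts are useful because of both their content and their order, and both are sensitive. For sharing histories between recommender systems, Lin, Pan and Ming [1] introduced sequential differential privacy. Under SDP, replacing one item or swapping two items changes the probability of each output by a factor of at most $e^\epsilon$. Their system, PriCDSR, treats sequences of distinct items padded with zeros. They measure its loss of utility experimentally and suggest natural language as a further application.

This leaves open how much utility must be lost to protect order. If only replacements are protected, randomized response (RR) [2] with budget $\epsilon$ keeps the largest possible fraction of positions. A swap consists of two replacements, so RR with budget $\epsilon/2$ satisfies SDP. PriCDSR aims to avoid this factor of two.

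The difficulty lies in repeated symbols, and padding already exposes it. Run the algorithm of [1] on the neighbouring padded sequences $(0,1,2)$ and $(0,2,1)$, and consider the output $(1,0,2)$. Its three steps have weights $1,e^\epsilon,e^\epsilon$ on the first input and $1,1,1$ on the second, with the same normalizers. The probability ratio is $e^{2\epsilon}$, so Theorem 1 of [1] fails for padded sequences.

In this paper, we allow arbitrary repetitions and find the optimal trade-off. Table I shows some of its values.

**Table I.** The optimal trade-off as $m\to\infty$.

| Length | Fraction kept at fixed $\epsilon$ | Budget to keep half, up to $o(1)$ |
|---|---|---|
| $L\gg m^2$ | $e^{\epsilon/2}/m$ | $2\ln m$ |
| $m^{3/2}\ll L\ll m^2$ | $e^{2\epsilon/3}/m$ | $\ln (L/2)$ |
| $m^{4/3}\ll L\ll m^{3/2}$ | $e^{3\epsilon/4}/m$ | $\ln\big(L/(\sqrt5-1)\big)$ |
| $\vdots$ | $\vdots$ | $\vdots$ |
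| $L\ll m$ | $e^{\epsilon}/m$ | $\ln m$ |

We make three contributions: (i) we construct a pure SDP mechanism, CycleRR, that attains the formula in the abstract; (ii) we prove that no mechanism improves on it by any fixed factor greater than one, at any budget; (iii) we give a linear-time variant that attains it at every constant accuracy.

## II. Related Work

### A. Differential Privacy for Sequential Data

The closest work is [1], which defines SDP but proves no bounds on accuracy. CLDP [3] protects the content and length of a sequence. TLDP [4] protects swaps within a time window. Benvenuti, Rao and Hale [5] bound the Hamming error of a mechanism for words under Hamming adjacency. For replacements alone, the optimality of RR under Hamming distortion is known [6].

### B. Privacy by Shuffling and Swapping

Meehan et al. [7] protect order by sampling a permutation from a Mallows model. Bailie, Gong and Meng [8] prove that a data swapping algorithm is private subject to invariant margins. Both analyse particular mechanisms. Our impossibility bound covers all mechanisms, and to our knowledge the thresholds $m^{1+1/J}$ have not appeared in this literature.

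### C. Earlier Techniques

Swap distance between words is known to be governed by cycle decompositions of a multigraph [9]. Giving each cycle of a permutation a constant weight is the Ewens distribution [10]. CycleRR is an exponential mechanism [11], although the standard analysis would lose the factor of two at issue. Our proofs use switchings [12] and colour-coding [13].

## III. Preliminaries

### A. Problem Definition

A user holds $x\in[m]^L$. A padding symbol, if present, counts as one of the $m$ items. A mechanism $\mathcal M$ releases $y\in[m]^L$. This loses no generality, since a receiver's reconstruction of $x$ from any other release is such a mechanism. For a matrix of users, as in [1], our mechanisms are applied independently to the rows.

Let $F=F(x,y)$ be the number of positions with $x_i=y_i$. The *accuracy* of $\mathcal M$ is $\min_x \mathbb E F(x,\mathcal M(x))/L$. Throughout,
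$$\theta=e^\epsilon,\qquad k=\lceil L/m\rceil .$$

### B. Sequential Differential Privacy

**Definition 1 (Neighbouring Sequences).** Two sequences are neighbouring if one arises from the other by replacing one entry or by swapping two entries.

**Definition 2 (SDP, after [1]).** A mechanism is $(\epsilon,\delta)$-SDP if $\Pr[\mathcal M(x)\in\mathcal E]\le\theta\Pr[\mathcal M(x')\in\mathcal E]+\delta$ for all neighbouring $x,x'$ and all events $\mathcal E$. We write $r^*(\epsilon,\delta)$ for the largest accuracy of such a mechanism, and omit $\delta$ when it is zero.

Suppose that $\delta=0$ and $x$ is uniform. Given the output and the other entries, the probabilities of the $m$ values of $x_i$ are within a factor $\theta$ of each other. This gives the standard bound
$$r^*(\epsilon)\le \theta/(\theta+m-1).\tag{1}$$

In asymptotic statements, $m\to\infty$ and $\epsilon\ge0$ may depend arbitrarily on $m$. Such statements are therefore uniform in $\epsilon$.

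**Definition 3 (Regime $J$).** For a fixed integer $J\ge1$, regime $J$ means that $k^{J-1}=o(m)$ and $m=o(k^J)$. In this regime, put
$$\Phi(s)=\sum_{j=1}^J s^j\theta^{1-j}+ms\,\theta^{-J/(J+1)},$$
and let $F^*>0$ solve $\Phi(F^*)=L$.

Thus $F^*/L$ is the root in the abstract, and regime 1 is $L\gg m^2$. We use three elementary facts. First, $\Phi(cs)\le c\Phi(s)$ for $0\le c\le1$. Second, since $\theta(L/\theta)^{1/j}$ is monotone in $j$,
$$F^*=\Theta\big(\min\{L,\ \theta^{1-1/J}L^{1/J},\ \theta^{J/(J+1)}k\}\big).\tag{2}$$
As $k^J=o(L)$, this gives $F^*=\Omega(k)$, so $F^*\to\infty$. Third, for bounded $\theta$ the sum over $j$ in $\Phi(F^*)$ is $O(k^J)=o(L)$. Hence
$$F^*=(1+o(1))\,\theta^{J/(J+1)}k\qquad\text{if }\theta=O(1).\tag{3}$$

## IV. CycleRR

View a pair $(x,y)$ as a directed multigraph on $[m]$ in which position $i$ is an edge from $x_i$ to $y_i$. Correct positions are loops, and $j-1$ swaps can turn $j$ loops into a cycle of length $j$. A private mechanism must make such cycles inconspicuous.

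In a random graph of out-degree $k$, an edge lies on about $k^{j-1}/m$ cycles of length $j$. In regime $J$, cycles of length $J+1$ thus arise by chance, while shorter ones must be supplied deliberately. This motivates the construction.

A *packing* is a permutation $\sigma$ of a subset $S\subseteq[L]$. It *fits* $(x,y)$ if $y_i=x_{\sigma(i)}$ for all $i\in S$. For a parameter $u\ge1$, define
$$\mathrm{wt}(\sigma)=\theta^{\mathrm{cyc}(\sigma)}u^{-|S|},\qquad W(x,y)=\max_{\sigma\text{ fits }(x,y)}\mathrm{wt}(\sigma),$$
where $\mathrm{cyc}$ counts cycles, including fixed points. The empty packing has weight 1.

**CycleRR** with parameter $u\in[1,\theta]$ outputs $y$ with probability $W(x,y)/Z(x)$, where $Z(x)=\sum_yW(x,y)$.

In regime $J$ we take $u=\theta^{1/(J+1)}$, so that exactly the cycles of length at most $J$ are rewarded. For $J=1$, this is RR with budget $\epsilon/2$.

For example, let $J=2$, $x=(1,2,3,1,2)$ and $y=(1,3,2,2,3)$. Position 1 is a fixed point of weight $u^2$. Position 3 forms a 2-cycle of weight $u$ with either position 2 or position 5. Only one of these can be used, so $W(x,y)=u^3$.

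Every pair has an optimal packing that is *reduced*: its fixed points are exactly the correct positions, and all its longer cycles have weight greater than 1. Indeed, a correct position can be added as a fixed point, or split off from its cycle, without decreasing the weight. Longer cycles of weight at most 1 can then be deleted.

We do not know how to sample CycleRR efficiently. The following variant, **FastCycleRR**, samples a packing directly. It uses a constant $K\ge1$ and $u=8K\theta^{1/(J+1)}$. If $\theta<4$, it outputs a uniform sequence. Otherwise it proceeds as follows.

1. Add independent Laplace noise of scale 3 to the count $n_a$ of each item $a$, obtaining $\tilde n_a$. Put $t_a=\max\{1,\lceil\tilde n_a/k\rceil\}$.
2. Attach an independent uniform tag from $[t_a]$ to each occurrence of $a$. This gives a sequence $\hat x$ over $\hat m=\sum_at_a$ tagged items.
3. Among packings whose cycles have length at most $J$, draw $\sigma$ with probability proportional to $\mathrm{wt}(\sigma)\hat m^{L-|S|}$.
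4. Set $\hat y_i=\hat x_{\sigma(i)}$ for $i\in S$, and draw the other $\hat y_i$ independently and uniformly. Output $\hat y$ without its tags.

The total weight in Step 3 on $\ell$ positions satisfies $z_0=1$ and
$$z_\ell=\hat m z_{\ell-1}+\sum_{j\le\min(J,\ell)}\theta u^{-j}\frac{(\ell-1)!}{(\ell-j)!}z_{\ell-j}.$$
Sampling one cycle or uncovered position at a time from this recurrence gives a running time of $O(m+L)$ arithmetic operations.

## V. Privacy Analysis

**Theorem 1.** *Let $1\le u\le\theta$, $w=\theta/u$, $B=m-1+w$ and*
$$\Delta=\frac wB\sum_{2\le j\le L,\ u^j<\theta}\Big(\frac{L}{uB}\Big)^{j-1}.$$
*If $1+\Delta\le u$, then CycleRR is $\epsilon$-SDP and keeps each position with probability at least $w/(B(1+\Delta))$. Moreover:*

*(a) If $L<m$, then $1+\Delta\le(1-L/m)^{-1}$.*

*(b) If $u=\theta^{1/(J+1)}$, then $\Delta\le\xi u$, where $\xi=J\max\{k^{J-1}/m,\ m^{-1/J}\}$.*

*Proof.* We treat the two kinds of neighbours separately.

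**Case 1: replacement at position $i$.** Deleting the cycle through $i$, if any, turns a packing that fits $(x,y)$ into one that fits $(x',y)$. Hence $W(x,y)\le wW(x',y)$.

Let $x_{-i}$ be $x$ with position $i$ deleted. Extend a packing of the other positions by making $i$ a fixed point when $y_i=x_i$, and leaving it uncovered otherwise. This shows that $Z(x)\ge BZ(x_{-i})$, for sequences of any length. The outputs with $y_i=x_i$ contribute at least $wZ(x_{-i})$.

For an upper bound, classify outputs by the role of $i$ in a reduced optimal packing. Those in which $i$ is uncovered or fixed contribute at most $BZ(x_{-i})$. There are at most $L^{j-1}$ possible $j$-cycles $C$ through $i$. Each determines $y$ on $C$ and contributes at most
$$\theta u^{-j}Z(x_{-C})\le\theta u^{-j}B^{1-j}Z(x_{-i}).$$
Therefore
$$B\le Z(x)/Z(x_{-i})\le B(1+\Delta).$$
This proves the claim about keeping position $i$. Since $x_{-i}=x'_{-i}$, the ratio of output probabilities is at most $w(1+\Delta)\le\theta$.

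**Case 2: $x'=x\circ\tau$ for a transposition $\tau$.** By symmetry, $Z(x')=Z(x)$. Let $\sigma$ fit $(x,y)$. If it covers both swapped positions, then $\tau\sigma$ fits $(x',y)$ and has at most one cycle fewer. Otherwise, at most one of its cycles meets these positions, and we delete that cycle. Either way, $W(x,y)\le\theta W(x',y)$.

It remains to bound $\Delta$. Part (a) follows from $B\ge\max\{m,w\}$. In (b), $w=u^J$ and only $j\le J$ occurs. Put $z=L/(uB)\le k/u$. If $z\ge1$, each term of $\Delta$ is at most $(u^J/m)(k/u)^{J-1}=uk^{J-1}/m$. If $z<1$, each is at most $\min\{1,u^J/m\}\le um^{-1/J}$. ∎

**Theorem 2.** *In regime $J\ge2$, suppose that $k^{J-1}\le m^{1-\kappa}$ for a fixed $\kappa>0$. For every fixed $c$ there is a constant $K$ such that FastCycleRR is $(\epsilon,L^{-c})$-SDP for all large $m$.*

*Proof.* Except with probability $me^{-k/3}$, all noises in Step 1 have absolute value at most $k$. Then $m\le\hat m\le3m$ and $n_a\le2kt_a$. By the Chernoff bound, except with further probability $me^{-\Omega(k)}$, each tagged item occurs at most $4k$ times.

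Fix neighbours $x,x'$, and let $I$ be the set of positions where they differ. Given the noisy counts, couple the tags so that $\hat x,\hat x'$ are neighbours of the same kind. Let $\sigma_0$ be $\sigma$ with the cycles meeting $I$ deleted. Call the outcome *good* if each $i\in I$ lies on at most $K$ cycles of length at most $J$ that fit $(\hat x,\hat y)$ and are disjoint from $\sigma_0$.

We first bound the probability of a bad outcome. Call a position *special* if it lies in $I$ or on a deleted cycle. There are at most $2J$ of these. Condition on the noisy counts, $\hat x$, $\sigma$ and the special outputs. All other edges outside $\sigma_0$ have independent uniform heads; call them *random*.

Mark the endpoints of the special edges. An *ear* is a trail of between 1 and $J-1$ unused random edges whose ends are marked. While an ear exists, use its edges and mark its vertices. When this process stops, every random edge on a cycle counted above has been used, because a maximal unused stretch of that cycle would be an ear. If the process stops within $s$ ears, the outcome is therefore good with $K=((s+2)J)^J$.

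For fixed $s$, the expected number of sequences of $s$ ears is $O((k^{J-1}/m)^s)$. Indeed, the first edge of each ear has $O(k)$ choices. Each further edge contributes a factor at most $L/\hat m\le k$. The last head is marked with probability $O(1/m)$. Since $L\le m^2$, a large constant $s$ makes the total failure probability at most $L^{-c}$.

Given the noisy counts and $\hat x$, the probability of $\hat y$ is the total weight of the fitting packings allowed in Step 3, divided by $z_L$. This normalizer does not depend on $\hat x$. We now compare the good packings for $\hat x$ with all packings for $\hat x'$.

**Case 1: replacement.** Map $\sigma$ to $\sigma_0$, which fits $(\hat x',\hat y)$. Its good preimages have total weight at most $(1+K\theta/u)\mathrm{wt}(\sigma_0)\le(\theta/2)\mathrm{wt}(\sigma_0)$. The density of the noisy counts changes by a factor at most $e^{2/3}<2$.

**Case 2: a swap $\tau$.** The noisy counts have the same law for both inputs. If $I\subseteq S$ and all cycles of $\tau\sigma$ have length at most $J$, map $\sigma$ to $\tau\sigma$. This map is injective, loses a factor at most $\theta$, and has images that cover $I$.

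Map every other $\sigma$ to $\sigma_0$, which avoids $I$. A preimage adds no cycle, one cycle, or two cycles of total length at least $J+1$. Relative to $\mathrm{wt}(\sigma_0)$, the good preimages weigh at most
$$1+2K\theta/u+K^2\theta^2u^{-J-1}\le1+\theta/4+\theta/64\le\theta .$$

In both cases $\Pr[\mathcal M(x)\in\mathcal E,\text{ good}]\le\theta\Pr[\mathcal M(x')\in\mathcal E]$, which proves the theorem. ∎

## VI. Accuracy Analysis

We consider three research questions. RQ1: How accurate are the two mechanisms? RQ2: Can any mechanism do better? RQ3: How does the price of order depend on the length and the budget? The first two lead to our main result.

**Theorem 3.** *In regime $J$, for $0\le\delta=o(L^{-J-1})$ and uniformly in $\epsilon\ge0$,*
$$r^*(\epsilon,\delta)=(1+o(1))\,F^*/L .$$
*The upper bound holds even if privacy and accuracy are required only on the rearrangements of one sequence in which each item occurs at most $k$ times.*

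### A. Accuracy of the Mechanisms (RQ1)

Take $u=\theta^{1/(J+1)}$. In regime $J$ we have $\xi\to0$, and Theorem 1 makes CycleRR private whenever $u\ge1/(1-\xi)$. For smaller $u$ we have $\theta=1+o(1)$, and a uniform output suffices by (3). The lower bound in Theorem 3 thus follows from the next lemma.

**Lemma 1.** *In regime $J$, CycleRR has $\mathbb EF\ge(1-o(1))F^*$ on every input. FastCycleRR has $\mathbb EF=\Omega(F^*)$, and has $\mathbb EF\ge(1-o(1))F^*$ whenever $mF^*\theta^{-J/(J+1)}=o(L)$.*

*Proof.* Fix $x$, and fix a reduced optimal packing for each $y$. We count the pairs $(y,i)$ with $F(x,y)\le s$, weighted by the probability of $y$. Fixed points contribute at most $s\Pr[F\le s]$.

If $i$ is uncovered, reset $y_i$ to $x_i$. This increases $F$ by 1 and multiplies $W$ by at least $\theta^{J/(J+1)}$. Each new output arises from at most $m(s+1)$ pairs.

If $i$ lies on a $j$-cycle with $2\le j\le J$, reset all positions of that cycle. This increases $F$ by $j$ and multiplies $W$ by at least $\theta^{j-1}$. The old pair is determined by the new output and an ordered $j$-tuple of its correct positions. So each new output arises from at most $(s+j)^j$ pairs.

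Adding the contributions gives
$$L\Pr[F\le s]\le\Phi(s+J)\Pr[F\le s+J].\tag{4}$$
Fix $\eta\in(0,1/2)$. When $s+J\le(1-\eta)F^*$, we have $\Phi(s+J)\le(1-\eta)L$. Iterating (4) yields
$$\Pr[F\le(1-2\eta)F^*]\le(1-\eta)^{\lfloor\eta F^*/J\rfloor}=o(1),$$
which proves the first claim.

For FastCycleRR, condition on noisy counts with $\hat m\le3m$, and count fixed points of $\sigma$. Making an uncovered position fixed multiplies the probability of $\sigma$ by $\theta/(u\hat m)$. Breaking a $j$-cycle into fixed points multiplies it by $\theta^{j-1}$. Hence (4) holds with the last term of $\Phi$ multiplied by $24K$. The new root is at least $F^*/(24K)$, and it is $(1-o(1))F^*$ under the stated condition. ∎

### B. Comparison with All Mechanisms (RQ2)

Fix $x$ in which each item occurs at most $k$ times. Given an $(\epsilon,\delta)$-SDP mechanism, draw a uniform permutation $\pi$ of $[L]$ and put
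$$y=\mathcal M(x\circ\pi)\circ\pi^{-1}.$$
The accuracy of $\mathcal M$ is at most $\mathbb EF(x,y)/L$. We identify $y$ with the multigraph of edges $x_v\to y_v$. It has $F$ loops and all out-degrees are at most $k$. For a transposition $\tau$, the change of variable $\pi\mapsto\tau\pi$ shows that
$$\Pr[y\circ\tau\in\mathcal E]\le\theta\Pr[y\in\mathcal E]+\delta .$$

For a tuple $T=(v_1,\dots,v_n)$ of distinct positions, write $a_t=x_{v_t}$. Define $y^T$ by $y^T_{v_t}=y_{v_{t+1}}$, with indices modulo $n$ and all other entries unchanged. If $T$ consists of loops, this turns them into the closed walk $a_1\to\dots\to a_n\to a_1$.

Let $2\le n\le J+1$, and let $q\ge0$ satisfy $\sum_Tq(y,T)\le\Lambda$ for every $y$. Passing from $y$ to $y^T$ takes $n-1$ swaps, so $\mathbb Eq(y^T,T)\le\theta^{n-1}(\mathbb Eq(y,T)+n\delta\Lambda)$. Summing over at most $L^n$ tuples gives the *switching inequality*
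$$\mathbb E\sum_Tq(y^T,T)\le(1+o(1))\,\Lambda\,\theta^{n-1}.\tag{5}$$

One can regard $q$ as a rule for guessing which loops were switched. The graph may be highly structured, so the rule must adapt to it. Our rule guesses one vertex of the new cycle by a random walk from a surviving loop. It guesses the rest by a random walk conditioned to end at that vertex. The two unknown walk probabilities then cancel on average.

We write $\mathbb E[X;\mathcal G]$ for $\mathbb E[X\mathbf 1_{y\in\mathcal G}]$.

**Lemma 2.** *Fix $2\le n\le J+1$ and $\eta,\beta\in(0,1]$, and put $\lambda=n/(\eta k)$. Assign to every $y$ a set $A_y$ of at most $N$ items and a set $U_y$ of edges that contains either all loops or none. Define*
$$D_y(a)=\eta k+|\{f\in U_y:x_f=a\}|,\qquad Q(y)=\sum_{v\text{ a loop of }y}\frac1{D_y(x_v)}.$$
*Call an $n$-tuple $T$ of distinct loops admissible if $U_{y^T}=U_y\cup T$ and $a_n\in A_{y^T}$. Let $\mathcal G$ be a set of outputs such that, for each $y\in\mathcal G$:*

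- *$F\ge\eta k$;*
- *$n$ independent loops, drawn with probabilities proportional to $1/D_y(x_v)$, form an admissible tuple with probability at least $\beta$.*

*Then*
$$\beta^2\,\mathbb E[Q^n;\mathcal G]\le(1+o(1))(1+N\lambda^{n-1})\,\theta^{n-1}.$$

*Proof.* **Step 1: the guessing rule.** Fix a colouring $\chi:[L]\to[n]$ and any output $y$. Put $p(a)=n/D_y(a)\le\lambda$ and
$$P_t(a,c)=p(a)\,\big|\{f\in U_y:\chi(f)=t,\ x_f=a,\ y_f=c\}\big| .$$
Call $\chi$ *balanced* for $y$ if every $P_t$ has row sums at most 1. Let $\omega_t$ be the probability distribution on loops $b$ of colour $t$ that is proportional to $p(x_b)$, or zero if there are no such loops. For $t<n$, define
$$h_t(c)=\sum_b\omega_t(b)\,(P_t\cdots P_{n-1})(x_b,c),$$
and let
$$\nu(c)=h_1(c)+\sqrt k\,\lambda\sum_{t=2}^{n-1}h_t(c)+\lambda^{n-1}\mathbf 1_{c\in A_y}.$$
If $\chi$ is balanced and $T$ is a closed walk in $U_y$ with $\chi(v_t)=t$ for all $t$, set
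$$q_\chi(y,T)=\frac{\nu(a_n)}{(P_1\cdots P_{n-1})(a_1,a_n)}\prod_{t=1}^np(a_t).$$
Otherwise set $q_\chi(y,T)=0$.

The edge $v_n$ determines $a_n$ and $a_1$. For fixed $v_n$, the sum of $\prod_{t<n}p(a_t)$ over $v_1,\dots,v_{n-1}$ is exactly the denominator. Summing next over $v_n$ and using balance gives
$$\sum_Tq_\chi(y,T)\le\sum_c\nu(c)\le1+O(k^{-1/2})+N\lambda^{n-1}.\tag{6}$$

**Step 2: its value after a switching.** Fix $y\in\mathcal G$. From now on, $p$ and $\omega_t$ refer to this $y$. Call $\chi$ *regular* if each colour has at least $F/(2n)$ loops, and each colour has at most $D_y(a)/n-1$ edges of $U_y$ leaving each item $a$. By Hoeffding's inequality, a uniform colouring is regular with probability $1-me^{-\Omega(k)}=1-o(1)$.

Fix a regular $\chi$. The values of $p$ are within a constant factor of each other, so all atoms of $\omega_t$ are $O(1/k)$. Draw $v_t\sim\omega_t$ independently for $t=1,\dots,n$.

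If $T$ is admissible, then $D_y\le D_{y^T}\le D_y+n$, and $\chi$ is balanced for $y^T$. We may therefore evaluate $q_\chi(y^T,T)$ using $p$ in place of $n/D_{y^T}$, at the cost of a factor $1+O(1/k)$.

For every $T$, let $P'_t$ be the matrix built from the weights $p$, the edge set $U_y\cup T$ and the output $y^T$. Put
$$g_t(c)=(P'_t\cdots P'_{n-1})(c,a_n),\qquad g_n(c)=\mathbf 1_{c=a_n}.$$
Because of the colouring, $g_{t+1}$ depends only on $v_{t+1},\dots,v_n$. For $t<n$ and a loop $b$ of $y$ with colour $t$, define
$$X_t(b)=p(x_b)\sum_{\substack{f\in U_y\setminus\{b\}\\ \chi(f)=t,\ x_f=x_b}}g_{t+1}(y_f),\qquad \bar X_t=\sum_b\omega_t(b)X_t(b).$$
These too depend only on $v_{t+1},\dots,v_n$. We have
$$g_t(a_t)=X_t(v_t)+p(a_t)g_{t+1}(a_{t+1}),\qquad g_t(x_b)\ge X_t(b).\tag{7}$$
The identity separates the edge $v_t$ from the others. If $x_b\ne a_t$, the inequality holds because row $x_b$ of $P_t$ is unchanged. If $x_b=a_t$, then $b$ and $v_t$ are loops at the same item, both inside or both outside $U_y$. In that case $X_t(b)=X_t(v_t)$, and the inequality follows from the identity.

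Let $\mathcal E$ be the event that $T$ is admissible and $X_t(v_t)\le\sqrt k\,\bar X_t$ for all $t<n$. By Markov's inequality,
$$\Pr[\mathcal E]\ge\Pr[T\text{ is admissible}]-n/\sqrt k .$$
Put $C=\sqrt k\,\lambda\sum_{t=2}^{n-1}\bar X_t+\lambda^{n-1}$. On $\mathcal E$, iterating the identity in (7) gives
$$g_1(a_1)\le X_1(v_1)+C .$$

The switching creates no new loop and removes at most the loop $v_t$ from colour $t$. So on $\mathcal E$, the inequality in (7) shows that the function $h_t$ of $y^T$ satisfies
$$h_t(a_n)\ge\bar X_t-\omega_t(v_t)X_t(v_t)\ge(1-O(k^{-1/2}))\bar X_t .$$
Consequently, on $\mathcal E$,
$$q_\chi(y^T,T)\ge\frac{1-o(1)}{Y}\prod_tp(a_t),\qquad Y=\frac{X_1(v_1)+C}{\bar X_1+C}.$$
Averaging first over $v_1$ gives $\mathbb EY=1$. By Cauchy–Schwarz, $\mathbb E[\mathbf 1_{\mathcal E}/Y]\ge\Pr[\mathcal E]^2$. Hence
$$\sum_Tq_\chi(y^T,T)\ge(1-o(1))\,\Pi_\chi\Pr[\mathcal E]^2,\qquad \Pi_\chi=\prod_{t=1}^n\ \sum_{\substack{b\text{ a loop}\\ \chi(b)=t}}p(x_b).\tag{8}$$

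**Step 3: averaging over colourings.** The $n$ factors of $\Pi_\chi$ sum to $nQ$, so $\Pi_\chi\le Q^n$. Let $G_\chi\le\Pi_\chi$ be the sum of $\prod_tp(a_t)$ over admissible tuples coloured $(1,\dots,n)$. For regular $\chi$, the lower bound in (8) is at least
$$(1-o(1))\,Q^n\big(G_\chi/Q^n-n/\sqrt k\big)_+^2 .$$
A uniform colouring gives a fixed tuple these colours with probability $n^{-n}$. Thus $\mathbb E_\chi G_\chi\ge\beta Q^n$, and irregular colourings contribute only $o(Q^n)$ to this mean. By Jensen's inequality, $q=\mathbb E_\chi q_\chi$ satisfies
$$\sum_Tq(y^T,T)\ge(\beta^2-o(1))Q^n$$
uniformly over $y\in\mathcal G$. The lemma follows from (5) and (6). ∎

*Proof of the upper bound in Theorem 3.* By passing to subsequences, we may assume that $\theta$ is bounded or tends to infinity. Fix a small $\eta>0$. Constants in $O(\eta)$ depend only on $J$.

**Case 1: $\theta$ is bounded.** Apply Lemma 2 with $n=J+1$, $U_y=[L]$, $A_y=[m]$ and $\mathcal G=\{F\ge\eta k\}$. All tuples of distinct loops are admissible, so we may take $\beta=1-\eta$. Also $N\lambda^J=O(m/k^J)=o(1)$ and $Q\ge F/((1+\eta)k)$. By Jensen's inequality and (3),
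$$\mathbb EF\le\eta k+(1+O(\eta))\,\theta^{J/(J+1)}k\le(1+O(\eta))F^* .$$

**Case 2: $\theta\to\infty$.** Now $k=o(F^*)$ by (2). Call an ordered pair $(b,v)$ of loops *close* if there is a directed walk of length at most $J-1$ from $x_b$ to $x_v$. Length zero and $b=v$ are allowed. Put $\gamma=\eta^3$, and let $\mathcal B$ be the set of outputs with more than $\gamma F^2$ close pairs.

**Case 2.1: outputs in $\mathcal B$.** We show that $\mathbb E[F;\mathcal B]=o(F^*)$. Each item reaches at most $Jk^{J-1}$ items within $J-1$ steps. There are thus at most $Jk^JF$ close pairs, so $F\le Jk^J/\gamma$ on $\mathcal B$. This suffices for $J=1$.

For $J\ge2$, let $A_y$ consist of the items reached within $J-1$ steps from more than $\gamma F/4$ loops. Then $|A_y|\le4Jk^{J-1}/\gamma$. If $y\in\mathcal B$, at least $\gamma F/2$ loops $v$ are the second entry of at least $\gamma F/2$ close pairs each.

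Switching $J$ loops preserves all paths between distinct items and destroys at most $J$ loops. So if $F\ge k$ and $v_n$ is one of these loops $v$, then $a_n\in A_{y^T}$ for large $m$.

Apply Lemma 2 to $\mathcal B\cap\{F\ge k\}$ with $n=J$, $U_y=[L]$, $\beta=\gamma/5$, and with the lemma's parameter $\eta$ equal to 1. Here $k\le D_y\le2k$ and $N\lambda^{J-1}=O(1)$. We obtain $\mathbb E[F^J;\mathcal B]=O(\theta^{J-1}k^J)$. Together with the pointwise bound on $F$, this gives
$$\mathbb E[F;\mathcal B]=O\big(\min\{k^J,\ \theta^{1-1/J}k\}\big).$$
Since $k^J=o(L)$ and $\theta\to\infty$, this is of smaller order than each of the three terms in (2).

**Case 2.2: the remaining outputs.** Let $\mathcal G=\{y\notin\mathcal B:F\ge k\}$ and $F_0=\mathbb E[F;\mathcal G]$. Then $\mathbb EF=F_0+o(F^*)$, and we may assume $F_0>0$.

A *short cycle* is a directed cycle of at most $J$ edges with no repeated vertex. Loops count as short cycles. Call a tuple of loops *scattered* if no pair $(v_s,v_t)$ with $s\ne t$ is close.

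If $T$ is scattered, the only short cycle of $y^T$ that can meet $T$ is $T$ itself. Any other such cycle would contain a path of at most $J-1$ old edges between two different items $a_s,a_t$, making the corresponding loops close.

Let $U_y$ be the set of edges on no short cycle, with $D_y$ and $Q$ as in Lemma 2. For $1\le j\le J$, let $c_j(a)$ count the edges leaving $a$ that lie on exactly one short cycle, that cycle having length $j$. Define
$$C_0=\sum_{v\text{ a loop}}D_y(x_v),\qquad C_j=\sum_{v\text{ a loop}}(1+c_j(x_v)).$$
The classes of edges counted here are disjoint, so
$$C_0+C_1+\dots+C_J\le\big((1+\eta)k+J\big)F.\tag{9}$$
We bound each term from below.

First, switching a scattered $(J+1)$-tuple gives $U_{y^T}=U_y\cup T$. The weights $1/D_y$ differ by a factor at most $2/\eta$. On $\mathcal G$, a pair of loops drawn with these weights is therefore close with probability at most $4\gamma/\eta^2=4\eta$. Lemma 2 with $n=J+1$, $A_y=[m]$ and $\beta=1-4(J+1)^2\eta$ gives
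$$\mathbb E[Q;\mathcal G]\le(1+O(\eta))\theta^{J/(J+1)}.$$
Since $F^2\le QC_0$, Cauchy–Schwarz yields
$$\mathbb E[C_0;\mathcal G]\ge(1-O(\eta))\,F_0^2\,\theta^{-J/(J+1)}.\tag{10}$$

Next, let $2\le j\le J$. Set $q(y,T)=1/c_j(a_1)$ if the $j$-tuple $T$ is the unique short cycle through $v_1$, and $q(y,T)=0$ otherwise. Then $\sum_Tq(y,T)\le m$. For a scattered tuple of loops of $y$, we have $q(y^T,T)=1/(1+c_j(a_1))$, with $c_j$ computed in $y$.

On $\mathcal G$ there are at least $(1-j^2\gamma)F^j$ scattered $j$-tuples. The sum of $1+c_j(a_1)$ over them is at most $F^{j-1}C_j$. By Cauchy–Schwarz,
$$\sum_Tq(y^T,T)\ge(1-j^2\gamma)^2F^{j+1}/C_j .$$
The switching inequality (5) now gives
$$\mathbb E[F^{j+1}/C_j;\mathcal G]\le(1+O(\eta))\,m\theta^{j-1}.$$
This also holds for $j=1$, because $C_1\ge\sum_ac_1(a)^2\ge F^2/m$. By the Cauchy–Schwarz and Jensen inequalities, for $1\le j\le J$,
$$\mathbb E[C_j;\mathcal G]\ge\frac{\mathbb E[F^{(j+1)/2};\mathcal G]^2}{\mathbb E[F^{j+1}/C_j;\mathcal G]}\ge(1-O(\eta))\frac{F_0^{j+1}}{m\theta^{j-1}}.\tag{11}$$

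Take the expectation of (9) on $\mathcal G$, insert (10) and (11), and multiply by $m/F_0$. The result is
$$(1-O(\eta))\,\Phi(F_0)\le m\big((1+\eta)k+J\big)=(1+\eta+o(1))L .$$
Hence $F_0\le(1+O(\eta))F^*$.

In both cases $\limsup\mathbb EF/F^*\le1+O(\eta)$. Letting $\eta\to0$ completes the proof of Theorem 3. ∎

### C. Effect of Length and Budget (RQ3)

For short sequences, which include the padded histories of [1], order can be protected almost for free.

**Corollary 1.** *For all $L<m$ and all $\epsilon\ge0$,*
$$\Big(1-\frac Lm\Big)^2\frac{\theta}{\theta+m-1}\le r^*(\epsilon)\le\frac{\theta}{\theta+m-1}.$$

*Proof.* The upper bound is (1). Let $u=(1-L/m)^{-1}$. If $u\le\theta$, the lower bound follows from Theorem 1(a). Otherwise it is at most $1/m$, which a uniform output attains. ∎

For long sequences, the usable share of a fixed budget is a step function of the length.

**Corollary 2.** *Fix $\epsilon>0$, and let $L=m^{\alpha+o(1)}$. With the convention $1/0=\infty$,*
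$$\lim_{m\to\infty}m\,r^*(\epsilon)=\begin{cases}e^{\epsilon},&\alpha\le1,\\[2pt] e^{\epsilon J/(J+1)},&1+\frac1J<\alpha<1+\frac1{J-1},\quad J=1,2,\dots\end{cases}$$

*Proof.* The second line follows from Theorem 3 and (3). If $\alpha\le1$, then $\xi\to0$ for every fixed $J$, so Theorem 1(b) gives $\liminf m\,r^*\ge\theta^{J/(J+1)}$. Let $J\to\infty$ and use (1). ∎

At growing budgets, the gain over RR can be polynomial. For $L=m^{1.4}$ and $\epsilon=\frac12\ln m$, the optimal accuracy is asymptotic to $m^{-5/8}$, whereas RR with budget $\epsilon/2$ achieves $m^{-3/4}$.

**Corollary 3.** *Fix $r\in(0,1)$. In regime 1, the least budget that allows accuracy $r$ is $2\ln\frac{mr}{1-r}+o(1)$. In regime $J\ge2$, it is*
$$\ln(rL/z)+o(1),\qquad\text{where }z>0\text{ and }1+z+\dots+z^{J-1}=1/r .$$
*Under the hypothesis of Theorem 2, FastCycleRR attains this budget in linear time with $\delta=L^{-c}$, for any fixed $c>J+1$.*

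*Proof.* For $J=1$, we have $F^*/L=\sqrt\theta/(\sqrt\theta+m)$. For $J\ge2$, let $\theta=tL$ with $t>0$ fixed. Then $m\theta^{-J/(J+1)}=O((m/k^J)^{1/(J+1)})=o(1)$. Thus $F^*/L$ tends to the positive root $\rho$ of $\sum_{j=1}^J\rho^jt^{1-j}=1$. This root is continuous and strictly increasing in $t$, and it equals $r$ at $t=r/z$. Now apply Theorems 2 and 3 and Lemma 1. ∎

## VII. Conclusions and Future Work

We have determined the optimal accuracy under SDP, up to a factor $1+o(1)$ and at every budget, for $L=o(m)$ and in every regime $J$. The price of order is set by the shortest cycle on which a typical edge lies by chance. Shorter cycles have to be created by the mechanism, and the positions they occupy are lost.

Several questions remain open. Theorem 3 does not cover the thresholds $L=\Theta(m^{1+1/J})$. For $L$ between a constant multiple of $m$ and $m^{1+o(1)}$, we settle only fixed budgets. FastCycleRR needs $\delta>0$, and at small budgets we prove it optimal only up to a constant factor, so an efficient optimal pure mechanism is still missing. Finally, we measure utility by reconstructed positions, and the corresponding trade-off for a given downstream recommender is unknown.
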